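\documentclass[11pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{microtype}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\DeclareMathOperator*{\smax}{smax}

\title{An Exponential Sample--Evaluation Gap in Stochastic Optimization
When Only the Mean Objective Is Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
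One accelerated pass over $K$ samples minimizes a convex $L$-smooth
expectation to accuracy $O(LR^2/K^2+\sigma R/\sqrt K)$, where $R$ bounds
the norm of a minimizer and $\sigma^2$ bounds the gradient variance. We
ask whether reusing the samples can remove the first term when the sampled
losses need not be convex. We allow $Q$ adaptive value-and-gradient
evaluations on the $K$ losses, with no restriction on reuse or memory. In
dimension $d$, we prove that the worst-case objective gap remains
$\Omega(LR^2/K^2)$ unless
$\log(2Q)\ge d\min\{1,\sigma^2/(LR)^2\}/(2K\log d)^{O(1)}$.
The hard instances have unbiased gradients, coordinatewise bounded
variance, and mean-square smooth noise with constant $(2K\log d)^{O(1)}L$.
For $G$-Lipschitz objectives on a ball, the corresponding bound is
$\Omega(GR/\sqrt K)$. The obstruction is computational: accuracy $\eps$ is
attainable from $1+\sigma^2R^2/\eps^2$ samples, up to logarithmic factors,
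with $e^{O(d\sigma^2R^2/\eps^2)}\operatorname{poly}(LR^2/\eps)$
evaluations. For $\sigma R\le\eps$, the two exponents agree up to
polynomial factors in $LR^2/\eps$ and $\log d$. The lower bound is
unconditional in the oracle model. It rests on Gaussian fingerprints
indexed by sets of samples, whose covariances are harmonic numbers.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}f(x),\qquad f(x):=\E_{\xi\sim\mathcal D}[f(x,\xi)],
\end{equation}
where $f$ is convex and smooth but the sampled losses $f(\cdot,\xi)$ need
not be convex. A stochastic method spends two resources on
\eqref{eq:problem}: independent samples and gradient evaluations. A
one-pass method uses them in fixed proportion. When data are scarce, one
would rather evaluate each sample many times. This paper bounds, from
below and from above, the number of evaluations needed before such reuse
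improves the worst-case sample count.

\paragraph{Acceleration and sample counts.}
With gradient variance at most $\sigma^2$ and a minimizer of norm at most
$R/2$, a stochastic form of Nesterov's method
\citep{nesterov1983,lan2012} evaluates each of $K$ samples once and attains
\begin{equation}\label{eq:one-pass}
\E[f(\hat x)-f(x^\star)]
=O\!\left(\frac{LR^2}{K^2}+\frac{\sigma R}{\sqrt K}\right).
\end{equation}
The two terms are necessary for different reasons. The second is
statistical and applies to every estimator. The first comes from a lower
bound on the number of \emph{evaluations} \citep{nemirovski1983}, which
does not constrain the number of samples. Indeed, if $\sigma=0$, one sample
supplies all the gradients of $f$. It is natural to expect that a few
samples should also suffice when $\sigma$ is small.

\paragraph{Variance reduction and sample reuse.}
STORM \citep{cutkosky2019} evaluates each sample twice, and SVRG
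\citep{johnson2013} passes repeatedly over a stored data set. Our starting
point is {\it VR-Adam-SHANG} of Yu, Chen, and Feng \citep{yu2026}. It
requires convexity only of the mean objective and uses two evaluations per
sample. Its gradient estimates have mean-square error $O(1/K)$, yet its
objective bound has the same orders as \eqref{eq:one-pass}. The same holds
for $\mu^2$-ExtraSGD \citep{dahan2025}, which uses three. This suggests
asking whether any practical amount of reuse can improve
\eqref{eq:one-pass} in that setting.

For convex sampled losses, reuse is very effective. Foster et al.\
\citep{foster2019} find near-stationary points with a sample count that is
only logarithmic in $L$, using subproblems that finite-sum methods solve
efficiently. They also ask whether convexity of the individual losses can
be removed from the analysis of empirical risk minimization. When only the
mean is convex, Kale, Sekhari, and Sridharan \citep{kale2021} show that
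regularized empirical risk minimization can fail, although several passes
help on particular instances. Their lower bounds concern specific methods.

\paragraph{Oracle lower bounds and fingerprinting.}
Standard lower bounds hide a chain of directions and release one direction
per call or per parallel round
\citep{nemirovski1994,diakonikolas2020,carmon2020}. Versions that permit
repeated queries to a sample still count calls or rounds
\citep{arjevani2023,chen2026,lee2026}. We need a chain that releases one
direction per \emph{sample}, even after exponentially many adaptive calls.

Fingerprinting codes \citep{boneh1998,tardos2008,bun2014} identify samples
from which an accurate estimate was formed. In adaptive data analysis, an
adversary uses them to disable the samples one at a time
\citep{hardt2014,steinke2015}; Livni \citep{livni2024} studies such
limitations for answering gradient queries. We borrow this strategy, but
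our adversary is a fixed distribution of losses and has no memory. The
method can restart, combine the results of many attempts, and probe the
test that disables a sample. Such probing is a known way to erase
watermarks \citep{cox1998}. Moreover, the mean loss must be convex and the
variance must be small at every point.

\paragraph{Contributions and scope.}
We count the samples $K$ and the evaluations $Q$ separately.
\begin{enumerate}
\item We show that reuse cannot improve the worst-case order of the
accelerated term in \eqref{eq:one-pass} as long as
\begin{equation}\label{eq:budget}
\log(2Q)\le\frac d\Lambda\min\left\{1,\frac{\sigma^2}{L^2R^2}\right\},
\qquad \Lambda=(2K\log d)^C,
\end{equation}
where $C$ is an absolute constant (Theorem~\ref{thm:lower}). The instances
satisfy the three noise assumptions of \citep{yu2026}, with
noise-smoothness constant $L_\delta\le\Lambda L$. For a budget $Q$
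polynomial in $d$, a dimension polynomial in $K$ and $LR/\sigma$ suffices.
Corollary~\ref{cor:lipschitz} treats Lipschitz objectives on a ball.

\item We introduce a Gaussian fingerprint that records the whole set of
samples used so far. A harmonic-number identity makes this record survive
signed linear combinations, and the resulting test can be queried without
disclosing how to evade it. This is the main technical step.

\item We show that the barrier concerns evaluations and not information.
Let $\kappa=LR^2/\eps$, let $\sigma R\le\eps$, and allow
$L_\delta=(\kappa\log d)^{O(1)}L$. For all sample counts between constant
multiples of $\log^4d$ and $\sqrt\kappa$, the logarithm of the number of
evaluations needed for accuracy $\eps$ is $1+d\sigma^2R^2/\eps^2$, up to
factors $(\kappa\log d)^{O(1)}$ (Corollary~\ref{cor:gap}). At a larger
constant multiple of $\sqrt\kappa$, one pass suffices.
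\end{enumerate}
The lower bounds concern oracle access and nonconvex sampled losses. We do
not optimize $C$. For $L_\delta<\Lambda L$, we obtain only the weaker bound
in Remark~\ref{rem:small}.

\paragraph{Notation and assumptions.}
We use Euclidean norms for vectors, operator norms for matrices, and
natural logarithms. Throughout, $d\ge3$, $[N]=\{1,\ldots,N\}$, and
$\cB_R=\{x:\|x\|\le R/2\}$. Sampled losses are jointly measurable and
continuously differentiable in $x$. Write
$Z(x,\xi)=\nabla f(x,\xi)-\nabla f(x)$.

\begin{assumption}[Unbiasedness]\label{ass:unbiased}
$\E Z(x,\xi)=0$ for every $x$.
\end{assumption}

\begin{assumption}[Coordinatewise bounded variance]\label{ass:variance}
There are $\sigma_k\ge0$ with $\sum_k\sigma_k^2\le\sigma^2$ such that
$\E[Z_k(x,\xi)^2]\le\sigma_k^2$ for every $x$ and $k\in[d]$.
\end{assumption}

\begin{assumption}[Mean-square smoothness of gradient noise]
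\label{ass:smoothness}
$\E\|Z(x,\xi)-Z(y,\xi)\|^2\le L_\delta^2\|x-y\|^2$ for every $x,y$.
\end{assumption}

An instance is \emph{admissible} if $f$ is convex, has an $L$-Lipschitz
gradient and a minimizer $x^\star\in\cB_R$, and
Assumptions~\ref{ass:unbiased}--\ref{ass:smoothness} hold on $\R^d$.

A \emph{$(K,Q)$-method} has independent samples $\xi_1,\ldots,\xi_K$ and
makes at most $Q$ calls. A call specifies $x$ and $k\in[K]$ and returns
$f(x,\xi_k)$ and $\nabla f(x,\xi_k)$. Each call, and the output $\hat x$,
is an arbitrary measurable function of the earlier answers and internal
randomness. The method knows the problem parameters and has no other access
to the losses. For example, {\it VR-Adam-SHANG} is a $(K,2K-1)$-method.

\section{Lower Bound Under Arbitrary Sample Reuse}\label{sec:lower}
We first build sampled functions on a bounded domain for a general convex
chain. Section~\ref{sec:rates} chooses the chain and extends the functions
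to $\R^d$.

\subsection{Construction}
Fix $K,Q\ge1$ and set
\[
T=K+1,\qquad m=\lfloor d/T\rfloor,\qquad N=d^4,\qquad
\ell=4T\sqrt{\log d},\qquad r=50T^{3/2}\ell.
\]
The fingerprint amplitude $\eta>0$ is assumed to satisfy
\begin{equation}\label{eq:eta}
\eta\le\frac1{8\ell r},\qquad
m\eta^2\ge512\,T^2r^2\log(32Qd^{4T}).
\end{equation}
In particular, $m\ge512T^2$ and $\eta\ge d^{-1/2}$. In this section,
$a\lesssim b$ means $a\le(T\log d)^{C_0}b$ for an absolute constant $C_0$.
We write $z=(z^1,\ldots,z^T)\in(\R^m)^T$ and $\cZ=\{z:\|z\|<r\}$.

A \emph{chain} is a convex $C^2$ function $F:\R^T\to[0,\infty)$ whose first
partial derivatives are bounded by $1$ in absolute value, whose second
partial derivatives are bounded by an absolute constant, and for which
\begin{subequations}\label{eq:chain}
\begin{align}
\partial_jF(t)&=0&&\text{if }j\ge2,\ t_{j-1}\le1,\text{ and }|t_j|\le1,
\label{eq:chain-flat}\\
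F(t)&\ge T&&\text{if }t_T\le1,\label{eq:chain-gap}\\
F(t)&=0&&\text{if }t=(6T,\ldots,6T).\label{eq:chain-min}
\end{align}
\end{subequations}
Condition \eqref{eq:chain-flat} is a form of the robust zero-chain property
of \citep{carmon2020}.

A typical sample is a label $i\in[N]$. The $j$th direction of the chain
will be released only through perturbed copies, each marked by a set of $j$
labels. The marks have the following covariance. Let
$H_n=\sum_{k=1}^n1/k$, with $H_0=0$, and define
\begin{equation}\label{eq:kernel}
\Gamma(A,B)=H_j-H_{|A\setminus B|}\in[0,T],
\qquad A,B\subseteq[N],\quad |A|=|B|=j\in[T].
\end{equation}
Given $S\subseteq[N]$, a set $B\not\subseteq S$, and $a\in S\setminus B$,
let $B^a$ be obtained from $B$ by replacing the smallest element of
$B\setminus S$ with $a$.

\begin{lemma}[Harmonic exchange identity]\label{lem:kernel}
The kernel $\Gamma$ is positive semidefinite on the $j$-element sets. If
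$A\subseteq S$ and $B\not\subseteq S$ both have $j$ elements, then
\begin{equation}\label{eq:exchange}
\sum_{a\in S\setminus B}\bigl(\Gamma(A,B^a)-\Gamma(A,B)\bigr)=1.
\end{equation}
\end{lemma}
\begin{proof}
Since $H_n=\int_0^1(1-u^n)/(1-u)\,du$, the binomial theorem gives
\[
\Gamma(A,B)=\int_0^1\frac{u^j(u^{-|A\cap B|}-1)}{1-u}\,du
=\sum_{D\ne\emptyset}\mathbf1_{D\subseteq A}\mathbf1_{D\subseteq B}
\int_0^1u^{j-|D|}(1-u)^{|D|-1}\,du,
\]
where the sum is over $|D|\le j$. This is a nonnegative combination of
rank-one kernels.

For \eqref{eq:exchange}, let $n=|A\setminus B|$. We have $n\ge1$ because
$|B\cap S|<j$. The element removed from $B$ does not belong to $A$. Hence
each of the $n$ labels $a\in A\setminus B$ contributes $H_n-H_{n-1}=1/n$,
and the other labels contribute zero.
\end{proof}

Independently for $j\in[T]$, draw $\theta_j\sim\mathcal N(0,I_m/m)$ and an
independent centered Gaussian family $(e_A)_{|A|=j}$ in $\R^m$ with
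$\E[e_Ae_B^\top]=\Gamma(A,B)I_m/m$. For $|A|=j$, set
\[
v_A=\theta_j+\eta e_A,\qquad y_A(z)=\langle z^j,v_A\rangle,\qquad
t_j(z)=\langle z^j,\theta_j\rangle,\qquad f_0(z)=F(t(z)).
\]
A realization of these vectors is \emph{regular} if, for all $j$ and $A$,
\begin{equation}\label{eq:regular}
\tfrac12\le\|\theta_j\|\le2,\qquad
\|\theta_j\|_\infty\le\ell/\sqrt m,\qquad
\|e_A\|_\infty\le\ell/\sqrt m.
\end{equation}
By Chebyshev's inequality, the first condition fails with probability at
most $4T/m$. The others involve at most $2d^{4T+2}$ Gaussian coordinates of
variance at most $T/m$, and each fails with probability at most $2d^{-8T}$.
Thus the realization is regular with probability at least $7/8$.

The sampled functions will read a mark by maximizing $y_A(z)$ over $A$. A
log-sum-exp is unsuitable because its exact gradient depends on every
$v_A$. We use a truncated power instead, as in sparse softmax
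transformations \citep{peters2019}. Put
\[
\omega=\eta^2/(64T),\qquad q=\lceil8T\log d\rceil.
\]
For a nonempty family $y=(y_a)$ of at most $d^{8T}$ numbers, define
$\smax(y)$ as the solution $M$ of
\begin{equation}\label{eq:smax}
\sum_a\bigl(1+(y_a-M)/\omega\bigr)_+^q=1.
\end{equation}

\begin{lemma}[Local smooth maximum]\label{lem:smax}
The function $\smax$ is well defined and $C^2$, its gradient is a
probability vector, and
\[
\max_ay_a\le\smax(y)\le\max_ay_a+\omega,\qquad
0\le h^\top\nabla^2\smax(y)\,h
\le\frac{e^2q}{\omega}\max_{a,b}(h_a-h_b)^2.
\]
Deleting entries cannot increase its value. Deleting entries that lie at
least $\omega$ below the maximum leaves its value unchanged.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:smax} is continuous in $M$ and strictly
decreasing while positive. It is at least $1$ at $M=\max_ay_a$ and vanishes
at $M=\max_ay_a+\omega$. This proves existence, uniqueness, the value
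bounds, and both deletion properties. Since $q\ge3$, the implicit function
theorem gives $C^2$ regularity. Put $u_a=(1+(y_a-M)/\omega)_+\in[0,1]$.
Differentiating \eqref{eq:smax} twice in direction $h$ yields
\[
M'=\frac{\sum_au_a^{q-1}h_a}{\sum_au_a^{q-1}},\qquad
M''=\frac{q-1}{\omega}\,
\frac{\sum_au_a^{q-2}(h_a-M')^2}{\sum_au_a^{q-1}}.
\]
The denominators are at least $\sum_au_a^q=1$. H\"older's inequality gives
$\sum_au_a^{q-2}\le(d^{8T})^{2/q}\le e^2$.
\end{proof}

Let $s$ be the convolution of $u\mapsto(u-2)_+$ with a fixed smooth even
density supported on $[-1,1]$. It is smooth and convex, and
\[
s(u)=0\ \ (u\le1),\qquad s(u)=u-2\ \ (u\ge3),\qquad
s(u)\ge u-2,\qquad 0\le s'\le1.
\]
Set $\gamma(u)=s'(4u-1)$ and $\phi(u)=u\gamma(u)$. Thus $\gamma=0$ on
$(-\infty,1/2]$ and $\gamma=1$ on $[1,\infty)$. With $\lambda=64rT^2$,
define for each label $i\in[N]$
\begin{subequations}\label{eq:features}
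\allowdisplaybreaks
\begin{align}
M_j&=\smax_{|B|=j}y_B,\qquad
M_{j,i}=\smax_{|B|=j,\ i\notin B}y_B,\label{eq:M}\\
c_{j,i}&=\smax_{\substack{|B|=j-1,\ i\notin B\\|D|=j}}
\bigl\{y_D+\lambda y_B+3r\eta^2\Gamma(B\cup\{i\},D)\bigr\}
-\lambda M_{j-1,i},\label{eq:c}\\
g_{j,i}&=\gamma(M_{j-1})\,
\gamma\bigl(3-(M_{j-1}-M_{j-1,i})/\omega\bigr),\label{eq:gate}\\
\hat t_{j,i}&=g_{j,i}\,c_{j,i}
+(1-g_{j,i})\bigl[\phi(M_j(z))-\phi(M_j(-z))\bigr].\label{eq:that}
\end{align}
\end{subequations}
All quantities are evaluated at $z$ unless indicated otherwise. The last
three lines apply to $2\le j\le T$, and $\hat t_{1,i}=y_{\{i\}}$. Finally,
let
\[
h_i=F(\hat t_{1,i},\ldots,\hat t_{T,i})\quad(i\in[N]),\qquad
h_0=f_0-\frac{8K-1}{N}\sum_{i=1}^N(h_i-f_0).
\]
The sample $\xi$ equals $0$ with probability $1/(8K)$ and is otherwise
uniform on $[N]$. Its function is $h_\xi$. The rare function $h_0$ removes
the bias, so $\E h_\xi=f_0$ exactly.

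Informally, label $i$ reads a mark $B$ from block $j-1$. If $i\notin B$, it
releases a copy of $\theta_j$ marked by a set with one more label. If $i$
clearly belongs to $B$, the gate $g_{j,i}$ closes.

\subsection{Gradient-noise bounds}
At a fixed point, the second factor in \eqref{eq:gate} affects very few
labels. Every other label gives an accurate gradient.

\begin{lemma}[Noise moments]\label{lem:noise}
For every regular realization and every $z\in\cZ$,
\begin{equation}\label{eq:noise}
\E_\xi\|\nabla h_\xi(z)-\nabla f_0(z)\|_\infty^2\lesssim\eta^2/d,\qquad
\E_\xi\|\nabla^2h_\xi(z)-\nabla^2f_0(z)\|^2\lesssim1.
\end{equation}
\end{lemma}
\begin{proof}
Call $y_{\{i\}}$, $M_j(\pm z)$, $M_{j,i}$, and $c_{j,i}$ the
\emph{features}. Their linear counterparts are $t_1$, $\pm t_j$, $t_j$, and
$t_j$, respectively. We claim that each feature $u$ and its counterpart
$u^\circ$ satisfy, on $\cZ$,
\begin{equation}\label{eq:feature-bounds}
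|u-u^\circ|\lesssim\eta,\qquad
\|\nabla u-\nabla u^\circ\|_\infty\lesssim\eta/\sqrt m,\qquad
\|\nabla^2u\|\lesssim1.
\end{equation}
By \eqref{eq:regular}, $|y_A-t_j|\le\eta\ell r$ for $|A|=j$.
Lemma~\ref{lem:smax} then gives the value bound; in \eqref{eq:c}, the two
contributions $\lambda t_{j-1}$ cancel. The gradient of each smooth maximum
is a convex combination of the slopes of its affine arguments. This gives
the gradient bound, with the same cancellation. Any two slopes in one
smooth maximum differ in norm by at most $2(1+\lambda)\eta\ell$. Its
Hessian therefore has norm at most
$4e^2q(1+\lambda)^2\ell^2\eta^2/\omega\lesssim1$. This proves
\eqref{eq:feature-bounds}. Also $|u^\circ|\le2r$,
$\|\nabla u^\circ\|\le2$, and $\|\nabla u^\circ\|_\infty\le\ell/\sqrt m$.

Fix $z$. For each $j\le K$, choose a $j$-element set maximizing $y_B(z)$,
and call its labels \emph{exceptional}. There are at most $T^2$ such
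labels. If $i$ is not exceptional, then $M_j(z)-M_{j,i}(z)\le\omega$ for
all $j\le K$. The second factor of each gate is then $1$ near $z$. Hence
$h_i=\Psi(u)$ near $z$, where $u$ is the vector of features and $\Psi$ is a
fixed function whose first two derivatives are $\lesssim1$ on the relevant
bounded set.

Replacing $u$ by $u^\circ$ in this formula gives $F(\tau)$, where
$\tau_1=t_1$ and
\[
\tau_j=\bigl[\gamma(t_{j-1})+(1-\gamma(t_{j-1}))\gamma(|t_j|)\bigr]t_j,
\qquad j\ge2.
\]
The bracket lies in $[0,1]$ and differs from $1$ only if $t_{j-1}<1$ and
$|t_j|<1$. These two inequalities persist along the segment from $t$ to
$\tau$. By \eqref{eq:chain-flat}, $F(\tau)=F(t)$, so
$\Psi(u^\circ)=f_0$ identically. The chain rule and
\eqref{eq:feature-bounds} now give, at $z$,
\[
\|\nabla h_i-\nabla f_0\|_\infty\lesssim\eta/\sqrt m,\qquad
\|\nabla^2h_i-\nabla^2f_0\|\lesssim1.
\]
For an exceptional label, each derivative of the second gate factor costs
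an additional $1/\omega\lesssim\eta^{-2}$. The corresponding bounds are
$\eta^{-2}/\sqrt m$ and $\eta^{-4}$. Exceptional labels form a fraction at
most $T^2/N\le T^2\eta^8$ of $[N]$. Since $d\le2Tm$, both bounds in
\eqref{eq:noise} hold for a uniform label. By Jensen's inequality,
including $h_0$ multiplies these second moments by at most $8K$.
\end{proof}

\subsection{Tracing and simulation}
Fix a set $S\subseteq[N]$ with $|S|=K$, which will contain the sampled
labels. Let $\cG_S$ be the sigma-field generated by all $v_A$ with
$A\subseteq S$. We show that these vectors determine every answer the
method is likely to see. For $B\not\subseteq S$ with $|B|=j\le K$, define
\begin{equation}\label{eq:residual}
\rho_B=\sum_{a\in S\setminus B}(e_{B^a}-e_B)-\eta\theta_j.
\end{equation}
Equivalently, for every $z$,
\begin{equation}\label{eq:gain}
\sum_{a\in S\setminus B}\bigl(y_{B^a}(z)-y_B(z)\bigr)
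=\eta^2t_j(z)+\eta\langle z^j,\rho_B\rangle.
\end{equation}

\begin{lemma}[Independent residuals]\label{lem:residual}
Each $\rho_B$, and also $\theta_T$, is independent of $\cG_S$ and has
distribution $\mathcal N(0,\varsigma^2I_m/m)$ for some $\varsigma\le2T$.
\end{lemma}
\begin{proof}
For $A\subseteq S$ with $|A|=|B|$, Lemma~\ref{lem:kernel} gives
\[
m\,\E[\rho_Bv_A^\top]
=\eta\sum_{a\in S\setminus B}\bigl(\Gamma(A,B^a)-\Gamma(A,B)\bigr)I_m
-\eta I_m=0.
\]
Vectors from different levels are independent, and all vectors are jointly
Gaussian. Hence $\rho_B$ is independent of $\cG_S$. Each difference
$e_{B^a}-e_B$ has covariance $2I_m/m$, so
$\varsigma\le\sqrt2K+\eta\le2T$. Finally, $S$ has no $T$-element subset, so
$\cG_S$ involves no vector from level $T$.
\end{proof}

Call $z\in\cZ$ \emph{clean} if
\begin{equation}\label{eq:clean}
|t_T(z)|<\eta/8,\qquad
|\langle z^{|B|},\rho_B\rangle|<\eta/8
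\quad\text{for every }B\not\subseteq S\text{ with }|B|\le K.
\end{equation}
The clean points form an open set that is symmetric about the origin. For
$i\in S$, define $h_i^S$ by restricting every smooth maximum in
\eqref{eq:features} to subsets of $S$ when $j\le K$, and setting
$\hat t_{T,i}=0$. The restricted families that enter this definition are
nonempty. The function $h_i^S$ is $C^2$ and is determined by $\cG_S$.

\begin{lemma}[Exact simulation]\label{lem:simulation}
For a regular realization and $i\in S$, we have $h_i(z)=h_i^S(z)$ at every
clean point $z$.
\end{lemma}
\begin{proof}
We first consider the unrestricted maxima. By \eqref{eq:eta},
$|M_j-t_j|\le\eta\ell r+\omega\le1/4$. Suppose that $M_j\ge1/2$. Then
$t_j\ge1/4$, so \eqref{eq:clean} forces $j\le K$. For $B\not\subseteq S$,
the sum in \eqref{eq:gain} is at least $\eta^2/8$ and has fewer than $T$
terms. One term is therefore at least $8\omega$. Thus
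\begin{equation}\label{eq:margin}
M_j\ge\tfrac12\quad\Longrightarrow\quad
j\le K\ \text{ and }\ y_B\le\max_{|A|=j}y_A-8\omega
\ \text{ for all }B\not\subseteq S,\ |B|=j.
\end{equation}
In this case, restriction to $S$ does not change $M_j$. If $M_j<1/2$, its
restriction is also below $1/2$. The same argument applies to $-z$.
Consequently, restriction preserves $\gamma(M_j)$ and $\phi(M_j(\pm z))$
for $j\le K$, while $\phi(M_T(\pm z))=0$.

Next consider the gate at a level $j\ge2$. If $M_{j-1}<1/2$, it vanishes
before and after restriction. The same is true if $M_{j-1}\ge1/2$ and
$M_{j-1}-M_{j-1,i}\ge3\omega$, because restriction preserves $M_{j-1}$ and
cannot increase $M_{j-1,i}$. In both cases $\hat t_{j,i}$ is preserved if
$j\le K$, and equals zero if $j=T$.

In the remaining case, $M_{j-1}\ge1/2$ and $M_{j-1}-M_{j-1,i}<3\omega$.
Let $B_*$ maximize $y_B$ over the $(j-1)$-element sets that omit $i$. Then
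\[
y_{B_*}\ge M_{j-1,i}-\omega>M_{j-1}-4\omega.
\]
By \eqref{eq:margin}, $B_*\subseteq S\setminus\{i\}$. In particular
$j\le K$, so this case cannot occur at level $T$. Moreover,
\begin{equation}\label{eq:restricted-margin}
y_B\le y_{B_*}-4\omega\qquad\text{for all }B\not\subseteq S,\ |B|=j-1.
\end{equation}
Restriction therefore preserves $M_{j-1,i}$ and $g_{j,i}$.

It remains to treat a pair $(B,D)$ in \eqref{eq:c} that restriction
deletes. If $B\not\subseteq S$, replacing $B$ by $B_*$ increases its score
by at least
\[
4\lambda\omega-3r\eta^2T=rT\eta^2\ge\omega.
\]
If $B\subseteq S$ but $D\not\subseteq S$, apply \eqref{eq:gain} to $D$ and
\eqref{eq:exchange} to $A=B\cup\{i\}\subseteq S$. The score changes caused
by replacing $D$ with $D^a$, for $a\in S\setminus D$, sum to
\[
\eta^2t_j+\eta\langle z^j,\rho_D\rangle+3r\eta^2
\ge\eta^2(-2r-\tfrac18+3r)\ge\eta^2/8.
\]
One of these changes is at least $8\omega$. Every deleted pair thus lies at
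least $\omega$ below the maximum. Lemma~\ref{lem:smax} shows that $c_{j,i}$
is preserved, and so is $\hat t_{j,i}$.
\end{proof}

\begin{lemma}[The last direction stays hidden]\label{lem:hidden}
Suppose that \eqref{eq:eta} holds. For every $(K,Q)$-method whose queries
and output $\hat z$ always lie in $\cZ$, there is a regular realization
such that, on the sampled functions $h_\xi$,
\[
\Pp\bigl(f_0(\hat z)\ge T\bigr)\ge1/2.
\]
\end{lemma}
\begin{proof}
Draw the Gaussian vectors independently of the samples and the internal
randomness, and condition on the latter two. With probability at least
$7/8$, no sample equals $0$. In that case, choose a $K$-element set $S$
containing all sampled labels, by a rule that depends only on those labels.

Run the method with answers from $h_i^S$ in place of $h_i$. Its queries and
output are at most $2Q$ points of $\cZ$, all $\cG_S$-measurable. There are
at most $d^{4T}$ inequalities in \eqref{eq:clean}. By
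Lemma~\ref{lem:residual} and a union bound, the probability that some point
of this simulated run is not clean is at most
\[
4Qd^{4T}\exp\!\left(-\frac{m\eta^2}{512\,T^2r^2}\right)\le\frac18.
\]
This estimate does not condition on regularity.

Suppose that all these points are clean and the realization is regular.
Since the clean set is open, Lemma~\ref{lem:simulation} gives equality of
both values and gradients at each query. Induction on the calls shows that
the true and simulated runs coincide. The output then has $t_T(\hat z)<1$,
and \eqref{eq:chain-gap} gives $f_0(\hat z)\ge T$. Thus, with probability
at least $5/8$, the realization is regular and $f_0(\hat z)\ge T$.
Averaging over realizations proves the claim.
\end{proof}

\subsection{Lower bounds and rates}\label{sec:rates}
For smooth objectives, we use a one-sided variant of Nesterov's tridiagonal
function. Unbounded queries are handled by a soft projection and a penalty,
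as in \citep{carmon2020}. We apply both coordinatewise, in a way that
preserves convexity and Assumption~\ref{ass:variance}.

\begin{theorem}[Lower bound with arbitrary reuse]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let
$K,Q\ge1$, $d\ge3$, $L,R,\sigma>0$, and $\Lambda=(2K\log d)^C$. Suppose
that $L_\delta\ge\Lambda L$ and
\[
\log(2Q)\le\frac d\Lambda\min\left\{1,\frac{\sigma^2}{L^2R^2}\right\}.
\]
Then, for every $(K,Q)$-method, there is an admissible instance on $\R^d$
such that
\begin{equation}\label{eq:lower}
\Pp\left(f(\hat x)-f(x^\star)\ge\frac{cLR^2}{K^2}\right)\ge\frac12.
\end{equation}
The instance has finitely many $C^2$ sampled losses and satisfies
Assumption~\ref{ass:variance} with $\sigma_k^2=\sigma^2/d$.
\end{theorem}
\begin{proof}
With the convention $t_0=6T$, let
\[
F(t)=\sum_{j=1}^Ts\bigl(s(t_{j-1})-t_j\bigr).
\]
This function is nonnegative, and it is convex because $s$ is convex and
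nondecreasing. Its partial derivatives are
\[
\partial_jF=-s'\bigl(s(t_{j-1})-t_j\bigr)
+s'\bigl(s(t_j)-t_{j+1}\bigr)s'(t_j),
\]
with the second term absent for $j=T$. They lie in $[-1,1]$ and satisfy
\eqref{eq:chain-flat}. The Hessian is tridiagonal with bounded entries, so
its norm is bounded by an absolute constant. Using $s(u)\ge u-2$ twice
gives $F(t)\ge2T-t_T$, and $F(6T,\ldots,6T)=0$. Thus $F$ is a chain.

Assume \eqref{eq:eta} for now. Let $\beta=24T\ell/\sqrt m$, and define on
$\R^{Tm}$
\[
\pi(u)=u-\beta s(u/\beta)+\beta s(-u/\beta),\qquad
\Pi(x)=(\pi(x_k))_k,\qquad
w(x)=\beta^2\sum_ks(|x_k|/\beta).
\]
Then $0\le\pi'\le1$, $|\pi|\le2\beta$, and $\pi(u)=u$ for $|u|\le\beta$. In
particular, $\|\Pi(x)\|\le48T^{3/2}\ell<r$. Set
\[
f(x,\xi)=h_\xi(\Pi(x))+w(x),\qquad f(x)=f_0(\Pi(x))+w(x).
\]
The remaining $d-Tm$ coordinates are unused.

Consider a regular realization. With $P=\diag(\pi'(x_k))$,
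\[
\nabla^2f(x)=P\,\nabla^2f_0(\Pi(x))\,P
+\diag\bigl(\partial_kf_0(\Pi(x))\,\pi''(x_k)+s''(|x_k|/\beta)\bigr).
\]
We have $|\partial_kf_0|\le\ell/\sqrt m\le\beta$ and
$|\pi''(u)|=s''(|u|/\beta)/\beta$. The entries of the last matrix therefore
lie in $[0,2\|s''\|_\infty]$. Also $\nabla^2f_0\succeq0$ and
$\|\nabla^2f_0\|\le4\sup\|\nabla^2F\|$. Hence $f$ is convex and
$L_0$-smooth for an absolute constant $L_0\ge1$. The point $x^\circ$ with
blocks $6T\theta_j/\|\theta_j\|^2$ satisfies
\begin{equation}\label{eq:minimizer}
\|x^\circ\|_\infty\le\beta,\qquad\|x^\circ\|\le12T^{3/2},\qquad
f(x^\circ)=f_0(x^\circ)=0.
\end{equation}
It is a minimizer because $f\ge0$.

The gradient noise is $Z(x,\xi)=P\,\nabla(h_\xi-f_0)(\Pi(x))$. By
Lemma~\ref{lem:noise}, each coordinate has variance $\lesssim\eta^2/d$. The
Jacobian of $Z$ has norm at most
\[
\|\nabla^2(h_\xi-f_0)(\Pi(x))\|
+\beta^{-1}\|s''\|_\infty\|\nabla(h_\xi-f_0)(\Pi(x))\|_\infty.
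\]
Its second moment is $\lesssim1$, since $\beta^{-1}\le\sqrt d$. Integrating
along a segment gives $\E\|Z(x,\xi)-Z(y,\xi)\|^2\lesssim\|x-y\|^2$.

Now put $\varrho=R/(24T^{3/2})$ and replace each loss by
$(L\varrho^2/L_0)f(x/\varrho,\xi)$. The mean becomes $L$-smooth with a
minimizer in $\cB_R$. The coordinate variances are
$\lesssim L^2R^2\eta^2/d$, and the noise-smoothness constant is
$\lesssim L$. Choose
\[
\eta=(T\log d)^{-C_1}\min\{1,\sigma/(LR)\}.
\]
For a large absolute constant $C_1$, the variances are at most $\sigma^2/d$
and the first condition in \eqref{eq:eta} holds. The right side of the
second condition is $\lesssim\log(2Q)$. If $C$ is large enough, the
hypothesis on $Q$ gives $d\ge T$, hence $m\ge d/(2T)$, and then gives the
second condition. It also follows from $L_\delta\ge\Lambda L$ that
Assumption~\ref{ass:smoothness} holds.

The maps $\Pi$ and $w$ do not depend on the Gaussian vectors. A
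$(K,Q)$-method for the scaled losses thus induces a $(K,Q)$-method for
$h_\xi$, with queries $\Pi(x/\varrho)$ and output $\Pi(\hat x/\varrho)$.
Apply Lemma~\ref{lem:hidden}. Since $w\ge0$, with probability at least
$1/2$ the objective gap is at least
\[
\frac{L\varrho^2T}{L_0}=\frac{LR^2}{576L_0T^2}
\ge\frac{LR^2}{2304L_0K^2}.\qedhere
\]
\end{proof}

\begin{remark}[Smaller noise-smoothness constants]\label{rem:small}
For any $L_\delta>0$, Theorem~\ref{thm:lower} can be applied with
$\min\{L,L_\delta/\Lambda\}$ in place of $L$. Under \eqref{eq:budget}, it
gives a gap of at least $c\min\{L,L_\delta/\Lambda\}R^2/K^2$ with
probability at least $1/2$. We do not claim that this dependence on
$L_\delta$ is sharp.
\end{remark}

\begin{corollary}[Optimality of one pass]\label{cor:one-pass}
Under the hypotheses of Theorem~\ref{thm:lower}, suppose also that $Q\ge K$
and $\sigma\le LR\sqrt K$. Then the minimax expected objective gap of
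$(K,Q)$-methods on admissible instances is
$\Theta(LR^2/K^2+\sigma R/\sqrt K)$.
\end{corollary}
\begin{proof}
The upper bound is \eqref{eq:one-pass}, attained by the AC-SA method of
\citep{lan2012} on $\cB_R$. Theorem~\ref{thm:lower} gives the first term of
the lower bound. The second follows from the classical two-point argument.
Let $\mu=\sigma/(R\sqrt K)\le L$ and
\[
f_\pm(x,\xi)=\tfrac\mu2x_1^2+\bigl(\sigma\xi\mp\tfrac{\mu R}2\bigr)x_1,
\qquad\xi\sim\mathcal N(0,1).
\]
Both instances are admissible. The two laws of the $K$ linear coefficients
have relative entropy $1/2$, hence total variation distance at most $1/2$.
On one of the instances, $\pm\hat x_1\le0$ with probability at least $1/4$.
On that event the gap is at least $\mu R^2/8$.
\end{proof}

\begin{corollary}[Lipschitz objectives]\label{cor:lipschitz}
There is an absolute constant $C$ such that the following holds. Let
$G,R,\sigma>0$ and
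\[
\log(2Q)\le\frac{d\min\{1,\sigma^2/G^2\}}{(2K\log d)^C}.
\]
For every $(K,Q)$-method whose queries and output lie in $\cB_R$, there is
an instance with a convex $G$-Lipschitz mean, satisfying
Assumptions~\ref{ass:unbiased} and~\ref{ass:variance} on $\cB_R$, such that
\[
\Pp\left(f(\hat x)-\min_{\cB_R}f\ge\frac{GR}{48\sqrt{K+1}}\right)
\ge\frac12.
\]
\end{corollary}
\begin{proof}
Let $U_1,\ldots,U_T$ be independent with a fixed smooth even density
supported on $[-1/2,1/2]$. We smooth Nemirovski's function
\citep{nemirovski1994} by setting
\[
F(t)=\E\max\Bigl\{0,\ \max_{j\in[T]}(6T-4j-t_j-U_j)\Bigr\}.
\]
This function is smooth and convex, has $\|\nabla F\|_1\le1$, and has
bounded second partial derivatives. If $t_{j-1}\le1$ and $|t_j|\le1$, term
$j-1$ exceeds term $j$ by at least $1$, which proves \eqref{eq:chain-flat}.
Also $F(t)\ge2T-t_T$ and $F(6T,\ldots,6T)=0$. Thus $F$ is a chain, and
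$f_0$ is $2$-Lipschitz for a regular realization.

Use the losses $(G\varrho/2)h_\xi(x/\varrho)$ with
$\varrho=R/(24T^{3/2})$. For $x\in\cB_R$, the point $x/\varrho$ lies in
$\cZ$. The mean vanishes at $\varrho x^\circ\in\cB_R$, with $x^\circ$ as in
\eqref{eq:minimizer}. Choosing $\eta=(T\log d)^{-C_1}\min\{1,\sigma/G\}$
verifies \eqref{eq:eta} and the variance bound as before.
Lemma~\ref{lem:hidden} gives the gap $G\varrho T/2=GR/(48\sqrt T)$.
\end{proof}

\subsection{Roles of the kernel and the gate}
Two simpler fingerprints help explain the choice \eqref{eq:kernel}; this
discussion is not used in the proofs.
\begin{enumerate}
\item \emph{Independent marks.} If the $e_A$ were independent, a method
could collect copies for many sets $A\subseteq S$ and average the marks
away.
\item \emph{Additive marks.} If $e_A=\sum_{i\in A}e_i$, an affine
combination of copies could place the entire mark on one label. The other
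samples would then be usable again.
\item \emph{Harmonic marks.} The right side of \eqref{eq:exchange} does not
depend on $A$. Every affine combination of available copies therefore has
the same total exchange gain in the kernel, regardless of the number, size,
or signs of its coefficients. A mark containing a label outside $S$ can
always be improved.
\end{enumerate}
The gate compares marks with one another. At a clean point where this
comparison matters, all competitive marks lie inside $S$. Probing the gate
therefore reveals only information contained in $\cG_S$, all of which the
proof already grants to the method.

\section{Few Samples With Exponentially Many Evaluations}\label{sec:upper}
To complete the separation, we show that the lower bounds cease to hold at
an evaluation budget of the predicted exponential form. In this section,
$f$ is convex with $\|\nabla f\|\le G$ on $\cB_R$, and $0<\eps\le GR$. An
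admissible instance satisfies this with $G=LR$.

\subsection{Algorithm}
Set
\[
I=\frac{d\sigma^2R^2}{\eps^2},\quad
J=\lceil\log_2(2+38I)\rceil,\quad
k=\lceil4\log(6J+6)\rceil,\quad
\eps'=\frac{\eps}{3J},\quad
b=\left\lceil\frac{20\sigma^2R^2}{\eps'^2}\right\rceil.
\]
A \emph{run} with a vector field $g$ generates
\begin{equation}\label{eq:run}
Y_t=g(x_t)+\tau\zeta_t,\qquad t=1,\ldots,n,
\end{equation}
where the $\zeta_t$ are independent standard Gaussian vectors and
$x_t\in\cB_R$ is a function of $Y_1,\ldots,Y_{t-1}$. It returns
$\bar x=n^{-1}\sum_tx_t$. We use two kinds of runs.

An \emph{initial run} is projected gradient descent from $x_1=0$, in which
$x_{t+1}$ is the projection of $x_t-\alpha Y_t$ onto $\cB_R$ and
\[
n=\lceil18G^2R^2/\eps^2\rceil,\qquad\tau=G/\sqrt d,\qquad
\alpha=R/(G\sqrt{8n}).
\]
A \emph{list run} on a finite list $V$ of points in $\cB_R$ uses
exponential weights \citep{freund1997}. Its query $x_t$ is the average of
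the points $v\in V$ with weights proportional to
$\exp(-\alpha\sum_{u<t}\langle Y_u,v\rangle)$, and
\[
n=\lceil4G^2R^2\log(2|V|)/\eps'^2\rceil,\qquad\tau=G,\qquad
\alpha=\eps'/(2G^2R^2).
\]
Lists are counted with multiplicity.

\begin{algorithm}[H]
\caption{Repeated noisy runs with shrinking lists}\label{alg:lists}
\small
\begin{algorithmic}[1]
\STATE For each of $k$ fresh samples, perform $\lceil4e^{38I}\rceil$
independent initial runs with its gradient field. Let $V_0$ list all
outputs.
\FOR{$j=1,\ldots,J$}
\STATE For each of $k$ fresh batches of size $b$, perform
$\lceil4\sqrt{2|V_{j-1}|}\rceil$ independent list runs on $V_{j-1}$ with
the batch's mean gradient field. Let $V_j$ list all outputs.
\ENDFOR
\STATE Draw $2\lceil4\log(6|V_J|)\rceil+1$ fresh batches of size
$\lceil36\sigma^2R^2/\eps^2\rceil$.
\RETURN a point $v\in V_J$ minimizing the median of the batch means of
$f(v,\xi)-f(0,\xi)$.
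\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
Most runs may overfit their samples. We need only a lower bound on the
probability that one does not. We obtain it by comparing trajectory laws in
relative entropy, a familiar device for noisy gradient methods
\citep{raginsky2017}. The expectation is taken along the exact-gradient
run, whose queries are independent of the samples.

\begin{lemma}[Change of measure]\label{lem:measure}
Suppose that Assumptions~\ref{ass:unbiased} and~\ref{ass:variance} hold on
$\cB_R$, and that a run with $g=\nabla f$ returns a point of a fixed set
$\mathcal A$ with probability at least $1/2$. Let $\hat g$ be the mean
gradient field of $b'$ fresh samples, and put
$\Delta=n\sigma^2/(b'\tau^2)$. Perform at least $4e^{2\Delta}$ runs with
the same field $\hat g$ and independent Gaussian noises. With probability
at least $1/4$, some output belongs to $\mathcal A$.
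\end{lemma}
\begin{proof}
Let $\mathsf P$ and $\hat{\mathsf P}$ be the laws of $(Y_1,\ldots,Y_n)$
under $\nabla f$ and $\hat g$, conditional on the batch. The chain rule for
relative entropy gives
\[
\operatorname{KL}(\mathsf P\,\|\,\hat{\mathsf P})
=\frac1{2\tau^2}\sum_{t=1}^n
\E_{\mathsf P}\|\hat g(x_t)-\nabla f(x_t)\|^2.
\]
The law $\mathsf P$ does not depend on the batch. By Fubini's theorem, the
expected relative entropy is at most $\Delta/2$. With probability at least
$1/2$, it is therefore at most $\Delta$. On that event, data processing
gives
\[
\Delta\ge\tfrac12\log\frac1{\hat{\mathsf P}(\bar x\in\mathcal A)}-\log2,
\qquad\text{so}\qquad
\hat{\mathsf P}(\bar x\in\mathcal A)\ge\tfrac14e^{-2\Delta}.
\]
The overall probability of a successful run is at least
$(1-e^{-1})/2>1/4$.
\end{proof}

\begin{theorem}[Sample and evaluation bounds]\label{thm:upper}
Let $f$ be convex with $\|\nabla f\|\le G$ on $\cB_R$. Suppose that
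Assumptions~\ref{ass:unbiased} and~\ref{ass:variance} hold there with
$\sigma>0$, and let $0<\eps\le GR$. With probability at least $2/3$,
Algorithm~\ref{alg:lists} returns $\hat x$ with
$f(\hat x)-\min_{\cB_R}f\le\eps$. It is a $(K,Q)$-method with
\begin{equation}\label{eq:upper}
K=O\!\left(\Bigl(J+J^3\frac{\sigma^2R^2}{\eps^2}\Bigr)\log(2J)\right),
\qquad
\log Q=O\!\left(\frac{d\sigma^2R^2}{\eps^2}+\log\frac{2GR}\eps\right).
\end{equation}
\end{theorem}
\begin{proof}
In an exact-gradient initial run, $\E\|Y_t\|^2\le2G^2$. Telescoping the
squared distance to a minimizer over $\cB_R$ gives
\[
\E f(\bar x)-\min_{\cB_R}f\le\frac{R^2}{8\alpha n}+\alpha G^2
=\frac{GR}{\sqrt{2n}}\le\frac\eps6.
\]
Its gap is thus at most $\eps/3$ with probability at least $1/2$. Here
$\Delta=nd\sigma^2/G^2\le19I$. By Lemma~\ref{lem:measure}, $V_0$ contains a
point with gap at most $\eps/3$, except with probability $(3/4)^k$.

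Next condition on a list $V=V_{j-1}$, and let $v_*$ minimize $f$ over it.
For an exact-gradient list run, define
\[
W_t=\sum_{v\in V}
\exp\Bigl(-\alpha\sum_{u\le t}\langle Y_u,v-v_*\rangle\Bigr)\ge1.
\]
The Gaussian moment formula and Hoeffding's lemma give
\[
\E[W_t\mid Y_1,\ldots,Y_{t-1}]
\le W_{t-1}\exp\bigl(-\alpha\langle\nabla f(x_t),x_t-v_*\rangle
+(\tfrac12+\tfrac18)\alpha^2G^2R^2\bigr).
\]
It follows that
$\E\exp(\alpha\sum_t\langle\nabla f(x_t),x_t-v_*\rangle)
\le|V|e^{n\alpha^2G^2R^2}$. Convexity and Markov's inequality yield
\[
\Pp\bigl(f(\bar x)>f(v_*)+\eps'\bigr)
\le|V|\exp\bigl(-n\eps'^2/(4G^2R^2)\bigr)\le\tfrac12.
\]
For this run, $n\le5G^2R^2\log(2|V|)/\eps'^2$, so
$\Delta\le\frac14\log(2|V|)$. Lemma~\ref{lem:measure} gives
$\min_{V_j}f\le\min_{V_{j-1}}f+\eps'$, except with probability $(3/4)^k$.
Since $(J+1)(3/4)^k\le1/6$, the final list contains a point with gap at
most $2\eps/3$ with probability at least $5/6$.

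The list sizes satisfy $|V_0|\le5ke^{38I}$ and
$|V_j|\le7k\sqrt{|V_{j-1}|}$. Induction gives
\begin{equation}\label{eq:sizes}
|V_j|\le49k^2\exp(38I\,2^{-j}),\qquad |V_J|\le49ek^2.
\end{equation}
For fixed $v\in\cB_R$, integration along the segment from $0$ to $v$ shows
that $f(v,\xi)-f(0,\xi)$ has variance at most $\sigma^2R^2/4$. Each final
batch mean is within $\eps/6$ of $f(v)-f(0)$ with probability at least
$3/4$. By Hoeffding's inequality and a union bound, all the medians have
this accuracy with probability at least $5/6$. Selection then adds at most
$\eps/3$ to the gap.

The method uses $k+Jkb+O((1+\sigma^2R^2/\eps^2)\log k)$ samples, which
gives the first bound in \eqref{eq:upper}. Stage $j$ consists of $|V_j|$
runs, each using at most $nb$ evaluations. The quantities $n$, $b$, $J$,
$k$, and the cost of selection are bounded by polynomials in $2+I$ and
$GR/\eps$. The second bound follows from \eqref{eq:sizes}.
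\end{proof}

\subsection{The sample--evaluation gap}
Let $Q^\star(K)$ be the least $Q\ge1$ for which some $(K,Q)$-method attains
objective gap at most $\eps$, with probability at least $2/3$, on every
admissible instance.

\begin{corollary}[Exponential gap]\label{cor:gap}
There is an absolute constant $C'$ such that the following holds. Let
$\kappa=LR^2/\eps\ge2$, $0<\sigma\le\eps/R$,
$L_\delta\ge(\kappa\log d)^{C'}L$, and $I=d\sigma^2R^2/\eps^2$. If
$K\ge C'\sqrt\kappa$, then $Q^\star(K)\le K$. If
$C'\log^4d\le K\le\sqrt\kappa/C'$, then
\begin{equation}\label{eq:gap}
\frac{I}{(\kappa\log d)^{C'}}\le\log\bigl(2Q^\star(K)\bigr)
\le C'(I+\log\kappa).
\end{equation}
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:one-pass} and Markov's inequality.
In the second range, $cLR^2/K^2>\eps$ and $\Lambda\le(\kappa\log d)^C$ for
large $C'$. Theorem~\ref{thm:lower} then gives
$\log(2Q^\star)>d\sigma^2/(\Lambda L^2R^2)=I/(\Lambda\kappa^2)$. For the
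upper bound, apply Theorem~\ref{thm:upper} with $G=LR$. Since $I\le d$, we
have $J=O(\log d)$, and $O(\log^4d)$ samples suffice.
\end{proof}

For example, take $\sigma R=\eps$ and $\kappa=\log^9d$ with $d$ large. One
pass solves the problem with polylogarithmically many samples and
evaluations. After the sample count is reduced by a suitable constant
factor, the problem is still solvable, but it requires
$\exp(d/\log^{O(1)}d)$ evaluations. If instead $\kappa=d^a$ for a small
fixed $a>0$, then $O(\log^4d)$ samples suffice in principle, while every
method with at most $e^{\sqrt d}$ evaluations needs $\Omega(d^{a/2})$.

\section{Conclusion}\label{sec:conclusion}
When only the mean objective is convex, the accelerated term $LR^2/K^2$
also limits what can be achieved with $K$ samples. For $L_\delta\ge\Lambda
L$, it persists under every form of adaptive reuse within the budget
\eqref{eq:budget}. The samples can nevertheless contain enough information
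for a much more accurate solution, and an exponential number of evaluations
recovers it. The harmonic exchange identity is what allows a fixed
distribution of losses to charge one sample for each step along the chain.

Three questions remain. The first is the sharp power of $K$ in
\eqref{eq:budget}. The second is whether the full bound $LR^2/K^2$ holds
for such budgets when $L_\delta\ll L$, the regime in which the recursive
estimates of \citep{yu2026} are most accurate. The third is which
conditions on the sampled losses, weaker than convexity, make efficient
reuse possible.

\begin{thebibliography}{99}
\small

\bibitem{arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and
B.~Woodworth. Lower bounds for non-convex stochastic optimization.
\emph{Mathematical Programming}, 199, 2023.

\bibitem{boneh1998}
D.~Boneh and J.~Shaw. Collusion-secure fingerprinting for digital data.
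\emph{IEEE Transactions on Information Theory}, 44, 1998.

\bibitem{bun2014}
M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of
approximate differential privacy. In \emph{STOC}, 2014.

\bibitem{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding
stationary points I. \emph{Mathematical Programming}, 184, 2020.

\bibitem{chen2026}
Q.~Chen, W.~Wu, H.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin.
Matching complexity for second-order stationary point with sample reuse.
arXiv:2610.16832, 2026.

\bibitem{cox1998}
I.~J. Cox and J.-P. Linnartz. Some general methods for tampering with
watermarks. \emph{IEEE Journal on Selected Areas in Communications}, 16,
1998.

\bibitem{cutkosky2019}
A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex
SGD. In \emph{NeurIPS}, 2019.

\bibitem{dahan2025}
T.~Dahan and K.~Y. Levy. Do stochastic, feel noiseless: Stable stochastic
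optimization via a double momentum mechanism. In \emph{ICLR}, 2025.

\bibitem{diakonikolas2020}
J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized
convex optimization. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{foster2019}
D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and
B.~Woodworth. The complexity of making the gradient small in stochastic
convex optimization. In \emph{COLT}, 2019.

\bibitem{freund1997}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of
on-line learning and an application to boosting. \emph{Journal of Computer
and System Sciences}, 55, 1997.

\bibitem{hardt2014}
M.~Hardt and J.~Ullman. Preventing false discovery in interactive data
analysis is hard. In \emph{FOCS}, 2014.

\bibitem{johnson2013}
R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using
predictive variance reduction. In \emph{NeurIPS}, 2013.

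\bibitem{kale2021}
S.~Kale, A.~Sekhari, and K.~Sridharan. SGD: The role of implicit
regularization, batch-size and multiple-epochs. arXiv:2107.05074, 2021.

\bibitem{lan2012}
G.~Lan. An optimal method for stochastic composite optimization.
\emph{Mathematical Programming}, 133, 2012.

\bibitem{lee2026}
S.~Lee and D.~Kim. Accelerated algorithms for stochastic monotone
inclusions with fixed queries. arXiv:2609.35631, 2026.

\bibitem{livni2024}
R.~Livni. Making progress based on false discoveries. In \emph{ITCS}, 2024.

\bibitem{nemirovski1994}
A.~Nemirovski. On parallel complexity of nonsmooth convex optimization.
\emph{Journal of Complexity}, 10, 1994.

\bibitem{nemirovski1983}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency
in Optimization}. Wiley, 1983.

\bibitem{nesterov1983}
Y.~Nesterov. A method of solving a convex programming problem with
convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27, 1983.

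\bibitem{peters2019}
B.~Peters, V.~Niculae, and A.~F.~T. Martins. Sparse sequence-to-sequence
models. In \emph{ACL}, 2019.

\bibitem{raginsky2017}
M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via
stochastic gradient Langevin dynamics: A nonasymptotic analysis. In
\emph{COLT}, 2017.

\bibitem{steinke2015}
T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness
of preventing false discovery. In \emph{COLT}, 2015.

\bibitem{tardos2008}
G.~Tardos. Optimal probabilistic fingerprint codes. \emph{Journal of the
ACM}, 55, 2008.

\bibitem{yu2026}
Y.~Yu, L.~Chen, and M.~Feng. Variance-reduced stochastic Hessian-driven
Nesterov acceleration with Adam-style preconditioning. arXiv:2611.11277,
2026.

\end{thebibliography}

\end{document}
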